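# Metastability of the variable length Markov chain bootstrap for inhomogeneous categorical time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable length Markov chain [VLMC] fitted to a categorical time series can be used to bootstrap a test of homogeneity. The fit is then made on the very data whose stationarity is in doubt. We determine what this bootstrap does when the series consists of two regimes, each possibly of infinite memory.

The fitted chain is metastable. With sample size $n$ and a pruning cutoff of order $\log n$, it imitates one regime for about $n^{1-\kappa}$ steps before changing to the other. The bootstrap standard error of a mean which differs between the regimes is $n^{-\kappa/2+o(1)}$. Here $\kappa\in(0,1)$ is the exponent known from counting the words common to two random strings.

Bootstrap z-scores therefore have a phase transition at window length $n^{1-\kappa}$. Longer windows detect the inhomogeneity. For shorter ones, we show in a coin tossing example that asymptotically not a single z-score is significant.

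**Key Words.** Change point, context algorithm, homogeneity test, joint string complexity, mixing time, variance estimation.

**Heading:** Metastable VLMC bootstrap

## 1 Introduction

The VLMC-sieve bootstrap of Bühlmann (2002) simulates from a chain fitted with the context algorithm of Rissanen (1983). In Section 4.3 of that paper, it is used to search for inhomogeneous regions of a DNA sequence. Local word frequencies are turned into z-scores, with mean and variance taken from one stationary VLMC fitted to the whole sequence.

The justification is given under the hypothesis of stationarity. But a flexible model may also adapt to the alternative, and then explain it away. We ask *which stationary process the context algorithm produces from inhomogeneous data, and how much of the inhomogeneity remains visible in the z-scores*. For two regimes and a cutoff of order $\log n$, the answers are:

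(i) the fitted chain alternates between the regimes and has mixing time $n^{1-\kappa+o(1)}$, for an explicit $\kappa\in(0,1)$;

(ii) the bootstrap variance of an average over $h$ observations is $\min\{1,n^{1-\kappa}/h\}\,n^{o(1)}$, whereas the true variance is $O(1/h)$;

(iii) the test is consistent for windows longer than $n^{1-\kappa+\varepsilon}$, and its power can tend to *zero* for windows shorter than $n^{1-\kappa-\varepsilon}$.

Existing theory for this algorithm and for related Markov bootstraps assumes a stationary source, see Bühlmann and Wyner (1999), Ferrari and Wyner (2003), Collet et al. (2005) and Garivier and Leonardi (2011). We know of no earlier result on the dynamics of the fitted chain after a change point.

Two other lines of work are close. For real-valued series, a neglected shift in mean looks like persistence [Perron, 1990]. It inflates long-run variance estimates and can make power nonmonotonic [Vogelsang, 1999; Crainiceanu and Vogelsang, 2007]. The effect of heterogeneous means on the block bootstrap is treated by Gonçalves and White (2002). There, the inflation can be read from a few regression coefficients or from a bandwidth. Here it is governed by rare transitions of a random chain whose order grows with $n$.

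Secondly, the exponent $\kappa$ is due to Jacquet (2007) and, for Markov sources, to Jacquet et al. (2020). They found it in their analysis of joint string complexity, the number of distinct words shared by two strings. Our results give it a statistical meaning: $n^\kappa$ is the effective sample size of the bootstrap.

**Example 1.1.** Let $n$ be even and $1/2<\rho<1$. Toss a coin with success probability $\rho$ independently $n/2$ times, and then a coin with success probability $1-\rho$ another $n/2$ times. Here

$$\kappa=\frac{\log 4}{-\log(\rho(1-\rho))}.\tag{1.1}$$

Consider the frequency of successes in a window of length $h$ inside either half. Its distance from $1/2$ is of order $\sqrt h$ true standard errors. For $\rho=0.99$ and $h=n^{2/3}$, this order is $n^{1/3}$. Nevertheless, the largest absolute VLMC z-score over the entire series converges to $1$, see Theorem 3.2.

## 2 The VLMC-sieve bootstrap for a series with two regimes

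### 2.1 The model

Let $\mathcal X$ be a finite alphabet. Words are written in chronological order, $|w|$ is the length of $w$, and a *past* is a left-infinite sequence. A *factor* of a word is a block of consecutive symbols. We assume the following.

**(A1)** The transition kernels $p(x|y)$ and $q(x|y)$ are bounded below by $\vartheta>0$. For some $\xi<1$, each changes by at most $C\xi^k$ if the past $y$ is altered outside its last $k$ symbols. Their [unique] stationary laws $P$ and $Q$ are different.

**(A2)** The set $\{1,\dots,n\}$ is divided into a bounded number of nonrandom intervals, labelled $P$ or $Q$. Each label covers at least a fixed positive fraction of the times. Given its past, $X_t$ is drawn from $p$ or $q$ according to the label of $t$. The past before time 1 is arbitrary.

Assumption (A1) covers any two distinct finite order Markov chains with positive transition probabilities. The kernels may agree after some contexts.

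### 2.2 The fitted chain and the z-scores

Let $N(v)$ be the number of times $t$ with $|v|<t\le n$ which are immediately preceded by the word $v$. Let $\hat P(x|v)$ be the fraction of these with $X_t=x$. Write $v^-$ for $v$ without its oldest symbol, and put

$$\Delta_v=N(v)\sum_x\hat P(x|v)\log\frac{\hat P(x|v)}{\hat P(x|v^-)}.$$

The context algorithm starts from all words with $N(v)\ge2$ and repeatedly removes terminal nodes with $\Delta_v<K$. The resulting tree consists of the empty word and all suffixes of words with $N(v)\ge2$ and $\Delta_v\ge K$. For the cutoff we assume

**(A3)** $c\log n\le K=K_n\le n^{1-c}$ for some $c>0$.

This includes $K\sim C\log n$ for every $C>0$. Throughout,

$$m=n/K.$$

The context $\hat c(y)$ is the longest suffix of $y$ in the tree, and the fitted kernel is $\hat p(x|y)=\hat P(x|\hat c(y))$. The bootstrap series $(X_t^*)$ is the stationary chain with this kernel. Its mixing time $t_{mix}$ is the smallest $t$ such that, for any two pasts at time 0, the laws of $(X^*_{t+1},X^*_{t+2},\dots)$ are within $1/2$ in total variation.

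Fix $f:\mathcal X^d\to\mathbb R$ whose means $\theta_P$ and $\theta_Q$ under $P$ and $Q$ differ. The local averages with window length $h=h_n$ are

$$\hat\theta(t)=\sum_{j=1}^h\lambda_jf(X_{t+j},\dots,X_{t+j+d-1}),\qquad 0\le t\le n-h-d+1 .$$

The weights sum to one and are proportional to $\psi(j/h)$, for a fixed Lipschitz function $\psi\ge0$ on $[0,1]$ which is not identically zero. Flat and triangular windows are examples. Let $\hat\theta^*$ be the plug-in version of $\hat\theta(0)$. The z-scores of Bühlmann (2002) are

$$\hat\zeta(t)=\frac{\hat\theta(t)-\mathbb E^*[\hat\theta^*]}{\mathrm{Var}^*(\hat\theta^*)^{1/2}}.$$

### 2.3 The exponent

Define

$$\Psi(a,b)=\lim_{k\to\infty}\frac1k\log\sum_{|w|=k}P(w)^aQ(w)^b,$$

$$\kappa=\min\{a+b;\ a,b\in[0,1],\ \Psi(a,b)=0\},\qquad\gamma=1-\kappa .$$

For Markov chains, $e^{\Psi(a,b)}$ is the Perron eigenvalue of the matrix with entries $p^aq^b$. We check in Appendix A.1 that $0<\kappa<1$.

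## 3 Theoretical properties

The main result gives the exact exponents of the mixing time and of the bootstrap variance.

**Theorem 3.1** *Assume (A1)–(A3) and $h/\log n\to\infty$. With probability tending to one, the fitted chain has a unique stationary law. Moreover:*

*(i) $t_{mix}=m^{\gamma+o_P(1)}$.*

*(ii) $\mathrm{Var}^*(\hat\theta^*)=\min\{1,m^\gamma/h\}\,n^{o_P(1)}$.*

*(iii) Suppose $h\le m^{\gamma-\varepsilon}$ for some $\varepsilon>0$. There are data-dependent weights $\pi_n$, with $\pi_n(1-\pi_n)=n^{-o_P(1)}$, such that the Lévy distance between the bootstrap law of $\hat\theta^*$ and $\pi_n\delta_{\theta_P}+(1-\pi_n)\delta_{\theta_Q}$ tends to zero in probability.*

All proofs are collected in Appendix A. Informally, a context whose length is of order $\log n$ usually reveals its regime, and the fitted chain then continues in that regime. To escape, the chain must produce a word with about $K$ occurrences in each regime. There are roughly $m^\kappa$ such words, each of probability about $1/m$.

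For $K\asymp\log n$ and the mean of the whole sample, (ii) gives the standard error $n^{-\kappa/2+o_P(1)}$. For the z-scores we obtain a phase transition.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, and if $h=o(n)$,*

$$\max_t\hat\zeta(t)^2=\max\{1,h/m^\gamma\}\,n^{o_P(1)}.$$

Thus for $h\ge m^{\gamma+\varepsilon}$ the two-sided test is consistent, even with a Bonferroni correction over all windows. Below the transition, the factor $n^{o_P(1)}$ leaves the outcome of the test undecided. We remove this factor in the symmetric example.

**Theorem 3.2** *Consider Example 1.1 with $f(x)=x$ and $c\log n\le K\le n^{o(1)}$. Let $h/\log n\to\infty$ and $h\le n^{\gamma-\varepsilon}$ for some $\varepsilon>0$. Then $\pi_n\to1/2$ and*

$$\max_t|\hat\zeta(t)|\to1\quad\text{in probability.}$$

With probability tending to one, no window then leaves the one- or two-sided acceptance region at the 5% level.

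## 4 Numerical examples

The numbers here are evaluations of the exponents, not simulations. In Example 1.1, $\Psi$ is convex and symmetric. The minimum defining $\kappa$ is therefore attained at $a=b$, where $2(\rho(1-\rho))^a=1$. This gives (1.1) and Table 4.1.

| $\rho$ | 0.6 | 0.75 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\kappa$ | 0.971 | 0.828 | 0.576 | 0.300 |
| critical window length | $n^{0.029}$ | $n^{0.172}$ | $n^{0.424}$ | $n^{0.700}$ |

Table 4.1: Exponents in Example 1.1 for $K\asymp\log n$.

A stronger change needs a longer window. With $h=n^{1/3}$, the limiting power at the 5% level is one for $1/2<\rho<(2+\sqrt2)/4\approx0.854$, and zero for $\rho$ above this value.

The effect is mild for similar regimes. Take independent DNA bases with $C+G$ content 60% in one regime and 40% in the other, complementary bases being equally likely. Then $\kappa=\log16/\log(50/3)\approx0.985$.

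## 5 Conclusions

From a single change point, the context algorithm builds a stationary process with recurrent changes. Their time scale is $(n/K)^{1-\kappa}$, and z-scores gain polynomially from a longer window only beyond it. A larger cutoff shortens this scale.

We have not treated fixed or AIC-selected cutoffs, or regimes occupying a vanishing fraction of the sample. The limit of $\pi_n$ is identified only for Example 1.1.

## A Appendix: Theory

### A.1 Notation and facts about the sources

Constants $C,c>0$ depend only on the model, $f$ and $\psi$, and $\asymp$ means equality up to such constants. They never depend on the small parameters $\delta,\varepsilon$ below, whereas $c'>0$ may depend on all fixed parameters. Estimates hold for sufficiently large $n$. Every statement has a mirror image with $P$ and $Q$ interchanged. Put

$$\ell=\log n,\quad M=\log m\asymp\ell,\quad\beta=\ell^{3/4},\quad\omega=\exp(\ell^{8/9})=n^{o(1)},$$

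and fix integers $L\asymp\ell$ with $n^2(1-\vartheta)^L\to0$. By (A1), uniformly in words $z,z'$ and pasts $y$,

$$P(z|y)\asymp P(z),\qquad P(zz')\asymp P(z)P(z').\tag{A.1}$$

We use the following classical facts [Bowen, 1975, Ch. 1; Ruelle, 1978, Ch. 5]. A Hölder potential on the full shift has a unique equilibrium state, this state is a Gibbs measure, and the pressure is real analytic along finite-dimensional linear families of such potentials.

For the potential $a\log p+b\log q$, the pressure is $\Psi(a,b)$. The equilibrium state is a stationary law with

$$R_{a,b}(z)\asymp P(z)^aQ(z)^be^{-|z|\Psi(a,b)},\qquad R_{1,0}=P,\quad R_{0,1}=Q.$$

By Chernoff's bound, $|z|^{-1}(\log P(z),\log Q(z))$ concentrates exponentially under $R_{a,b}$ at $\nabla\Psi(a,b)$, whose coordinates are negative. In the same way, averages of $f$ concentrate exponentially under $P$ and $Q$.

Since equilibrium states are unique, both relative entropy rates between $P$ and $Q$ are positive. The zero set of $\Psi$ is thus a smooth decreasing curve with slope below $-1$ at $(0,1)$ and above $-1$ at $(1,0)$. So $a+b$ is minimized at a point of $(0,1)^2$, at which $\partial_a\Psi=\partial_b\Psi$, and $0<\kappa<1$. Fix this point and write $R=R_{a,b}$. The one-step conditional probabilities of $R$ are bounded below. Define

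$$I(z)=-\tfrac12\log(P(z)Q(z)),\qquad\Lambda(z)=\log(P(z)/Q(z)).$$

Both are additive under concatenation up to a bounded error, and $I$ increases when a word is extended at either end. Appending a symbol raises $I$ by an amount in $[c,C]$ and changes $\Lambda$ by at most twice that amount. Also,

$$P(z)/R(z)\asymp\exp\{-\gamma I(z)+\tfrac12(1-a+b)\Lambda(z)\}.\tag{A.2}$$

Under $S\in\{P,Q,R\}$, the ratio $\Lambda/I$ converges to a constant $A_S$, with $A_Q<A_R=0<A_P$. Call a word *$(S,\delta)$-typical* if all its factors $u$ satisfy $|\Lambda(u)-A_SI(u)|\le\delta M$. Factors shorter than $c\delta M$ do so automatically. Exponential concentration for the others gives, for $k=O(\ell)$,

$$S\{z\in\mathcal X^k;\ z\text{ is not }(S,\delta)\text{-typical}\}\le n^{-c'}.\tag{A.3}$$

The *critical word* $w(y)$ is the shortest suffix of $y$ with $I\ge M$. It satisfies $I(w(y))\le M+C$ and $c\ell\le|w(y)|\le L$. Put $G(y)=\Lambda(w(y))$ and divide the pasts into

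$$U_P=\{G>\beta\},\qquad U_Q=\{G<-\beta\},\qquad Z=\{|G|\le\beta\}.$$

Note that $w(yz)$ is a suffix of $w(y)z$. When one symbol is appended, only boundedly many are dropped, so $|G(yx)-G(y)|\le C$. Every passage between $U_P$ and $U_Q$ therefore visits $Z$. Each past has exactly one critical word. With (A.2), this gives

$$\sum_{w\text{ critical}}R(w)=1,\qquad P(w)\le Ce^\beta m^{-\gamma}R(w)\quad\text{for critical }w\text{ with }\Lambda(w)\le\beta.\tag{A.4}$$

### A.2 The fitted transition probabilities

With a logarithmic cutoff, some fitted probabilities may be inaccurate or even zero. We show that no path meets many of them.

Let $D(v,x)$ be the sum of $1_{[X_t=x]}-\mathbb P[X_t=x\mid\text{past}]$ over the times counted by $N(v)$. Suppose none of $v_1,\dots,v_j$ is a suffix of another, so that at most one of them precedes any given time. By Hoeffding's lemma, applied successively in time,

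$$\mathbb E\exp\sum_i\{\pm4\alpha D(v_i,x_i)-2\alpha^2N(v_i)\}\le1$$

for $\alpha>0$ and every choice of signs and symbols. Hence

$$\mathbb P\Big[N(v_i)\ge N_0\text{ and }\max_x|D(v_i,x)|\ge\alpha N(v_i)\text{ for all }i\Big]\le\big(2|\mathcal X|e^{-2\alpha^2N_0}\big)^j.\tag{A.5}$$

Put $K'=K/(2\log\ell)$. A word $v$ of length at most $L$ is called

- *noisy* if $N(v)\ge K'$ and $\max_x|D(v,x)|\ge\ell^{-1/8}N(v)$;
- *thin* if $N(v)\ge K'$ and $\min_x\hat P(x|v)<\vartheta/2$;
- *periodic* if it is a prefix of an infinite sequence with period at most $\ell^{1/2}$.

Thin words are noisy. There are at most $\exp(C\ell^{1/2})$ periodic words, and two occurrences of any other word are more than $\ell^{1/2}$ apart.

**Lemma A.1** *The following hold on an event $\Omega_n$ with $\mathbb P[\Omega_n]\to1$.*

*(a) No word with $N(v)>\ell^2$ is thin. Every word in the fitted tree has $|v|<L$ and $N(v)\ge K'$.*

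*(b) Every critical word $w$ with $\Lambda(w)>\beta$ has $N(w)\ge Ke^{\beta/3}$. At most $CK\ell^{-1/4}$ of the times counted by $N(w)$ have label $Q$.*

*(c) No periodic word is noisy. No word of length $2L$ has more than $C\ell^{1/3}$ noisy factors of which none is a suffix of another.*

*(d) $\sum_{v\text{ thin}}P(v)\le\exp(-\ell^{9/10})$.*

*Proof:* There are at most $n^C$ words of length at most $2L$.

(a) The first claim follows from (A.5) with $\alpha=\vartheta/2$. The probability that some word of length $L$ occurs twice is at most $n^2(1-\vartheta)^L$. Now let $N(v)\ge2$ and $\Delta_v\ge K$. Every nonzero $\hat P(x|v^-)$ is at least $\ell^{-2}$, either trivially or by the first claim. Thus $K\le\Delta_v\le2N(v)\log\ell$. Suffixes of $v$ have counts at least as large.

(b) We have $nP(w)\ge cKe^{\beta/2}$. There are at least $cn/L$ disjoint blocks of $L+1$ times labelled $P$. Given its past, each begins with $w$ with probability at least $cP(w)$. A binomial tail bound and a union bound give the first claim.

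For a time labelled $Q$, consider the probability that $w$ precedes it, given everything before this occurrence. It is at most $CQ(w)$, except at $O(L)$ times near change points, where it is at most $n^{-c}$. These bounds sum to some $\mu\le CKe^{-\beta/2}$. The probability of $j$ disjoint such occurrences is therefore at most $(e\mu/j)^j$. For $j=\lceil C_1K/\beta\rceil$ this is at most $e^{-C_1K/3}$, which allows a union bound if $C_1$ is large.

If $w$ is not periodic, an occurrence overlaps at most $C\ell^{1/2}$ others. The total is then at most $Cj\ell^{1/2}\le CK\ell^{-1/4}$. For periodic $w$, Markov's inequality bounds the failure probability by $C\ell^{1/4}e^{-\beta/2}$. Its sum over periodic words tends to zero.

(c) By (A.5), $j$ given words, none a suffix of another, are all noisy with probability at most $\exp(-j\ell^{2/3})$. Taking $j=1$ settles the periodic words. For the second claim, take $j=\lceil C_2\ell^{1/3}\rceil$ with $C_2$ large, and sum over the at most $n^C(2L)^{2j}$ choices.

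(d) By (A.5), the sum has expectation at most $CL\exp(-\vartheta^2K'/2)$. Apply Markov's inequality. □

**Proposition A.1** *Call a past exceptional if it has a noisy suffix. On $\Omega_n$, at most $C\ell^{5/6}$ of any $L$ successive pasts of any sequence are exceptional. If $y$ is not exceptional, then $\hat p(x|y)\ge\vartheta/2$ for all $x$. If in addition $y\in U_P$, then*

$$|\hat p(x|y)-p(x|y)|\le C\ell^{-1/8}.$$

*Proof:* Choose a noisy suffix for each exceptional past. Select a shortest one, discard all pasts ending in it, and repeat. No selected word is a suffix of another, so there are at most $C\ell^{1/3}$ rounds. Each round discards at most $C\ell^{1/2}$ pasts, since noisy words are not periodic. This proves the first claim. The second holds because $\hat c(y)$ is not thin.

For the third, let $v$ be the longer of $\hat c(y)$ and $w=w(y)$. Every suffix $u$ of $w$ longer than $\hat c(y)$ has $\Delta_u<K$. Summing Pinsker's inequality over these suffixes gives

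$$|\hat p(x|y)-\hat P(x|v)|\le L\sqrt{2K/N(w)}\le CLe^{-\beta/6}.\tag{A.6}$$

The word $v$ has $N(v)\ge K'$ and is not noisy. By Lemma A.1(b), all but a fraction $C\ell^{-1/4}\log\ell$ of the times counted by $N(v)$ have label $P$. At these times, the conditional probability of $x$ is within $C\xi^{|w|}$ of $p(x|y)$. □

### A.3 The dynamics of the fitted chain

Fix data in $\Omega_n$. Let $Y_t$ be the past of the fitted chain at time $t$. Write $\mathbb P^*_y[z]$ for the probability that the chain started at $y$ begins with the word $z$. We follow the usual pathwise scheme for metastability [cf. Olivieri and Vares, 2005]: bound the exit rate, construct a crossing, and exclude other traps.

Say that $z$ is *generated in $U_P$* from $y$ if $yz'\in U_P$ for all proper prefixes $z'$, including the empty one. For such $z$ with $|z|=O(\ell)$, Proposition A.1 gives

$$\mathbb P_y^*[z]\le e^{O(\ell^{7/8})}P(z)\le\omega P(z).\tag{A.7}$$

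A *fresh entry* is a visit to $Z$ preceded by $L$ times outside $Z$. Its critical word was generated entirely in $U_P$ or entirely in $U_Q$. By (A.4) and (A.7), for any start,

$$\mathbb P^*[\text{fresh entry at time }t]\le\omega^2m^{-\gamma}\qquad(t\ge L).\tag{A.8}$$

A lower bound matching (A.7) can fail for single words, but it holds for large sets.

**Lemma A.2** *Let $S\in\{P,R\}$, $k=O(\ell)$, and $B\subseteq\mathcal X^k$ with $S(B)\ge1-n^{-c'}$. Suppose each $z\in B$ has at most $j$ proper prefixes $z'$ with $yz'\notin U_P$. Then*

$$\mathbb P_y^*[B]\ge\omega^{-1}(\vartheta/2)^j\min_{z\in B}P(z)/S(z).$$

*Proof:* Define a law $\tilde S$ on $\mathcal X^k$ by drawing the symbol after $z'$ from $\hat p(\cdot|yz')$ if $yz'$ is exceptional, and from $S(\cdot|z')$ otherwise. There are $O(\ell^{5/6})$ exceptional steps. Hence $\tilde S\le\omega S$, and $\tilde S(B)\ge1/2$.

Now $\mathbb P^*_y[z]$ equals $\tilde S(z)$ times the product of the ratios $\hat p/S$ over the nonexceptional steps. At these steps $\hat p/p\ge1-C\ell^{-1/8}$, apart from at most $j$ steps where $\hat p/p\ge\vartheta/2$. The product of the ratios $p/S$ over the nonexceptional steps is at least $e^{-O(\ell^{5/6})}P(z)/S(z)$. Sum over $B$. □

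For $S\in\{P,Q\}$, the *well* $W_S(\delta)$ is the set of pasts whose last $L$ symbols are $(S,\delta)$-typical. Let $E_P(\delta)$ be the set of pasts $y$ such that every suffix of $w(y)$ has $\Lambda\ge-\delta M$. Define $E_Q(\delta)$ likewise with $\Lambda\le\delta M$. Two chains have *coalesced* when their last $L$ symbols agree. They can then be continued identically.

**Lemma A.3** *Let $\delta>0$ be sufficiently small.*

*(a) Let $y\in W_P(\delta)$ and $k=O(\ell)$. With probability at least $1-n^{-c'}$, the next $k$ symbols are $(P,\delta)$-typical and $Y_0,\dots,Y_k\in U_P$. For any $t$, the chain stays in $U_P$ up to time $t$ with probability at least $1-n^{-c'}-t\omega^2m^{-\gamma}$.*

*(b) If $y\in E_P(\delta')$ with $\delta'\ge\delta$, then $\mathbb P^*_y[Y_L\in W_P(\delta)]\ge m^{-C\delta'}$.*

*(c) There is $k_1=O(\ell)$ such that $\mathbb P^*_y[Y_{k_1+L}\in W_Q(\delta)]\ge m^{-\gamma-C\delta}$ for all $y\in W_P(\delta)$.*

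*(d) Two chains started in $W_P(\delta)$ can be coupled to coalesce within $2L$ steps with probability at least $1/(4\omega)$.*

*Proof:* (a) If $z'$ is $(P,\delta)$-typical, then $w(yz')$ consists of at most two typical words. So $G(yz')\ge(A_P-2\delta)M-C>\beta$. A shortest atypical prefix is therefore generated in $U_P$. Sum (A.7) over such prefixes and use (A.3). A first visit to $Z$ after time $L$ is a fresh entry, so (A.8) gives the last claim.

(b) Let $B$ be the set of $(P,\delta)$-typical words of length $L$, and let $z'$ be a prefix of one. If $w(yz')$ is a suffix of $z'$, then $yz'\in U_P$. Otherwise $w(yz')=uz'$ with $u$ a suffix of $w(y)$, and

$$G(yz')\ge A_PI(z')-2\delta'M-C.$$

This exceeds $\beta$ unless $|z'|\le C\delta'M$. Apply Lemma A.2 with $S=P$.

(c) Let $\eta$ be the limit of $I(z)/|z|$ under $R$, and put $k_1=\lfloor M/\eta\rfloor$. Let $B$ consist of the $(R,\delta)$-typical words of length $k_1$ with $|I(z)-M|\le\delta M$. Then $R(B)\ge1-n^{-c'}$. By (A.2), $P(z)/R(z)\ge m^{-\gamma-C\delta}$ on $B$.

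For a prefix $z'$ with $I(z')<M$, we have $w(yz')=uz'$, where $u$ is $(P,\delta)$-typical and $I(u)\ge M-I(z')-C$. Hence

$$G(yz')\ge A_P(M-I(z'))-2\delta M-C.$$

So $yz'\notin U_P$ forces $I(z')\ge(1-C\delta)M$, which holds for at most $C\delta M$ prefixes. Lemma A.2 with $S=R$ gives $\mathbb P^*_y[B]\ge m^{-\gamma-C\delta}$.

For $z\in B$, the word $w(yz)$ contains at most $C\delta M$ symbols outside $z$. Therefore $yz\in E_Q(C\delta)$. Finish with the mirror image of (b).

(d) Let $B$ consist of the words of length $2L$ which are not $(P,\delta)$-typical or which contain a thin factor. By Lemma A.1(d), $P(B)=o(1/\omega)$. Call $z'\in\mathcal X^L$ *good* if $P\{z''\in\mathcal X^L;\ z'z''\in B\}\le1/4$. By (A.1), the words which are not good have $P$-probability $o(1/\omega)$. By (a) and (A.7), each chain begins with a good word with probability $1-o(1)$.

If $z'z''\notin B$, then $z''$ is generated in $U_P$ from $yz'$ and meets no thin context. Proposition A.1 then gives $\mathbb P^*_{yz'}[z'']\ge P(z'')/\omega$. After two good beginnings, this bound holds for both chains on a common set of $P$-probability at least $1/2$. Couple the next $L$ symbols maximally. □

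Inside $Z$ we have no approximation of the fitted kernel. The chain might conceivably remain there, or oscillate between $U_P$ and $U_Q$. The next lemma handles this by passing to a fluid limit, a device familiar from queueing theory [cf. Dai, 1995].

**Lemma A.4** *For each $\delta>0$ there is $k_0=O(\ell)$ such that, from any past, the chain visits $E_P(\delta)\cup E_Q(\delta)$ by time $k_0$ with probability at least $1/2$.*

*Proof:* Fix an integer $T>1+12/\delta$. Choose $k_0$ so that all words of length $k_0$ have $I\ge TM$. Call a continuation $z\in\mathcal X^{k_0}$ of $y$ *$\delta'$-regular* if, for $S=P,Q$, each factor generated in $U_S$ is $(S,\delta')$-typical. By (A.3) and (A.7), this has probability $1-o(1)$ for fixed $\delta'$, uniformly in $y$. It suffices to show that, for some $\delta'$ and all large $n$, every regular continuation makes the required visit.

*Step 1.* Suppose not. Then there are counterexamples $(y,z)$ along a sequence with $n\to\infty$ and $\delta'\to0$. Interpolate linearly the points $(I(x)/M,\Lambda(x)/M)$, where $x$ runs through the prefixes of $w(y)z$. These functions are 2-Lipschitz and vanish at zero. A subsequence converges uniformly on $[0,T]$ to some $F$.

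By approximate additivity, $G/M$ at the position corresponding to $u\in[1,T]$ converges uniformly to

$$g(u)=F(u)-F(u-1).$$

Similarly, the values of $\Lambda/M$ on the suffixes of the critical word are uniformly approximated by $F(u)-F(r)$, $r\in[u-1,u]$. Regularity gives $F'=A_P$ on $\{g>0\}$ and $F'=A_Q$ on $\{g<0\}$. Almost everywhere on $\{g=0\}$ we have $g'=0$, that is, $F'(u)=F'(u-1)$.

*Step 2.* Let $e(u)$ be the distance from $F'(u)$ to $[A_Q,A_P]$, and put $\Phi(u)=\int_{u-1}^ue(r)\,dr$. In each of the three cases above, almost everywhere,

$$\Phi'(u)=-e(u-1)1_{[g(u)\ne0]},\qquad|g|'(u)\ge\Phi'(u).$$

Thus $\Phi$ is nonincreasing and $|g|-\Phi$ is nondecreasing. Both $\Phi$ and $|g|$ take values in $[0,2]$, so $|g|$ has total variation at most 6. On some interval $[s,s+1]\subseteq[1,T]$ it therefore varies by less than $\delta/2$.

If $g$ has no zero there, $F$ is monotone on $[s,s+1]$. Far enough along the subsequence, the paths then visit $E_P(\delta)$ or $E_Q(\delta)$ at the position corresponding to $s+1$.

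If $g$ has a zero there, then $|g|<\delta/2$ on $[s,s+1]$. Let $u$ maximize $F$ on this interval. For $r\in[u-1,s]$,

$$F(r)=F(r+1)-g(r+1)\le F(u)+\delta/2.$$

So $F(u)-F(r)\ge-\delta/2$ on all of $[u-1,u]$, and the paths eventually visit $E_P(\delta)$. Both cases are contradictions. □

**Proposition A.2** *Fix $0<\varepsilon<\gamma$, and put $J=\lfloor m^{\gamma-\varepsilon}\rfloor$ and $J'=\lfloor J/\ell\rfloor$. On $\Omega_n$:*

*(a) For $s\ge\ell^2$, chains from any two pasts can be coupled to coalesce by time $s$, except with probability at most $\exp(-sm^{-\gamma-\varepsilon})$. In particular, the stationary law $\pi$ is unique.*

*(b) For $S=P,Q$ and any start, the chain lies in $U_S$ throughout $[J',J'+J\ell]$ with probability at least $m^{-3\varepsilon}$.*

*(c) $\pi(Z)\le m^{-\gamma+2\varepsilon}$.*

*Proof:* Put $t_0=k_0+2L$. By Lemmas A.4 and A.3(b),(a), the following has probability at least $m^{-C\delta}$ from any start: $Y_{t_0}$ lies in a well, and the last $L$ times were spent outside $Z$. By Lemma A.3(a),(c), the chain is in a prescribed well $k_1+L$ steps later with probability at least $m^{-\gamma-C\delta}$.

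Two independent chains both reach wells at time $t_0$ with probability at least $m^{-C\delta}$. At most one of them needs to cross before Lemma A.3(d) applies. So they coalesce in $O(\ell)$ steps with probability at least $m^{-\gamma-C\delta}$.

Choose $\delta$ with $C\delta<\varepsilon/2$ and repeat these attempts. This proves (a), and gives the same bound for not having visited $W_S(\delta)$ by time $s$. Taking $s=J'$ and then using Lemma A.3(a) proves (b).

For (c), let the stationary chain have $Y_0\in Z$. Then $[-m^\varepsilon,0]$ contains either a fresh entry or no $L$ successive times outside $Z$. By (A.8) and the first paragraph,

$$\pi(Z)\le(m^\varepsilon+1)\omega^2m^{-\gamma}+(1-m^{-\varepsilon/2})^{\lfloor m^\varepsilon/t_0\rfloor}\le m^{-\gamma+2\varepsilon}.\qquad□$$

Since $\varepsilon$ is arbitrary, uniformly on $\Omega_n$,

$$\pi(Z)\le m^{-\gamma+o(1)},\qquad\pi(U_P),\ \pi(U_Q)\ge m^{-o(1)}.\tag{A.9}$$

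### A.4 Proofs of the main results

**Proof of Theorem 3.1.** We work on $\Omega_n$, with $\varepsilon,J,J'$ as in Proposition A.2.

(i) Part (a) of that proposition gives $t_{mix}\le\lceil m^{\gamma+\varepsilon}\rceil$. By Lemma A.3(a), chains started in different wells are in $U_P$ and $U_Q$, respectively, at time $J+L$ with probability $1-o(1)$. Hence $t_{mix}>J$.

(ii) Write $f_j$ for $f$ applied to the last $d$ symbols of $Y_j$, so that $\hat\theta^*$ is distributed as $\sum_j\lambda_jf_j$. The coupling gives $|\mathrm{Cov}^*(f_0,f_s)|\le C\exp(-sm^{-\gamma-\varepsilon})$. Since $\lambda_j\le C/h$,

$$\mathrm{Var}^*(\hat\theta^*)\le C\min\{1,m^{\gamma+\varepsilon}/h\}.$$

For the lower bound, we first control averages within a regime. For each $\alpha>0$ there is $c_\alpha>0$ such that, for $S=P,Q$, any start, and intervals $\mathcal J\subseteq\{1,\dots,h\}$ with $|\mathcal J|/\ell\to\infty$,

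$$\mathbb P^*\Big[Y_j\in U_S\text{ for all }j\in\mathcal J,\ \Big|\sum_{j\in\mathcal J}\lambda_j(f_j-\theta_S)\Big|>\alpha|\mathcal J|/h\Big]\le n^{-c_\alpha}.\tag{A.10}$$

Indeed, cut $\mathcal J$ into pieces of length $L$. Call a piece deviant if it is generated in $U_S$ and its internal average of $f$ differs from $\theta_S$ by more than $\alpha'$. By (A.7), each piece is deviant with probability at most $\omega n^{-c'}$, where $c'$ depends on $\alpha'$ but not on $\varepsilon$. By Markov's inequality, at most a fraction $\alpha'$ of the pieces are deviant, except with probability $\omega n^{-c'}/\alpha'$. The weights vary by $O(L/h^2)=o(1/h)$ within a piece, and end effects contribute $o(|\mathcal J|/h)$. Taking $\alpha'$ a small multiple of $\alpha$ proves (A.10).

Fix $\alpha$ sufficiently small in terms of $|\theta_P-\theta_Q|$ and $\psi$, and take $3\varepsilon<c_\alpha$.

Suppose $h\le J\ell$. By Proposition A.2(b), stationarity and (A.10), $\hat\theta^*$ is within $\alpha$ of $\theta_S$ with probability at least $m^{-3\varepsilon}/2$, for both $S=P$ and $S=Q$. Its variance is thus at least $cm^{-3\varepsilon}$.

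Suppose $h>J\ell$. Cut the window into blocks of length $J+2J'$, and condition on the last $L$ symbols at every block boundary. The weighted block sums are then independent. So $\mathrm{Var}^*(\hat\theta^*)$ is at least the sum of their expected conditional variances. At least $ch/J$ blocks have all weights at least $c/h$.

On such a block, run two copies of the chain from the same initial state. Run them independently for $J'+J$ steps, and use the coupling for the last $J'$ steps. With probability at least $cm^{-9\varepsilon}$, all of the following hold:

- during the middle $J$ steps, one copy is in $U_P$ and the other in $U_Q$;
- both middle sums have the accuracy in (A.10);
- the copies have coalesced by the end of the block.

Their block sums $V,V'$ then differ by at least $cJ/h$, because $J'=o(J)$. On this event the copies have the same boundary states, and hence the same conditional mean $\bar V$. Since $(V-V')^2\le2(V-\bar V)^2+2(V'-\bar V)^2$, the expected conditional variance is at least $cm^{-9\varepsilon}J^2/h^2$. Summing over blocks gives

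$$\mathrm{Var}^*(\hat\theta^*)\ge cm^{\gamma-10\varepsilon}/h.$$

As $\varepsilon$ is arbitrarily small, (ii) follows.

(iii) Put $\pi_n=\pi(U_P)$. By (A.9), the stationary chain avoids $Z$ throughout the window with probability $1-o(1)$. Now use (A.10), and (A.9) for the size of the weights. □

**Proof of Corollary 3.1.** The numerators of the z-scores are bounded. Since $h=o(n)$, each regime contains a whole window. By (A.1) and the law of large numbers, the averages in two such windows converge in probability to $\theta_P$ and $\theta_Q$. So the largest absolute numerator is at least $|\theta_P-\theta_Q|/2-o_P(1)$. Apply Theorem 3.1(ii). □

**Proof of Theorem 3.2.** Here $R$ is uniform, and all critical words have the same length $k$. We must show that the two random crossing rates are asymptotically equal. In this proof, $\varepsilon<\min\{\gamma,1/8\}$ is a new constant, chosen sufficiently small in terms of $\rho$. Put

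$$T=\lceil n^\varepsilon\rceil,\qquad s=\lceil n^{\varepsilon/2}\rceil,\qquad r_n=n^{2\varepsilon/3}m^{-\gamma}.$$

Let $H_P$ be the probability that $Y_T\in U_Q$ when the initial past has law $P$. Let $H_Q$ be its mirror image.

*Step 1: balance of flows.* Start from $P$, and let $\sigma$ be the first $t\ge0$ with $Y_t\notin U_P$. The initial symbols are independent. So (A.7) gives, for $|z|\le L$ and any integer $t$,

$$\mathbb P^*[z\text{ ends at time }t,\ \sigma\ge t\mid\text{symbols up to time }t-|z|]\le\omega P(z).\tag{A.11}$$

With (A.4), this yields

$$\mathbb P^*[\sigma=t,\ w(Y_t)=w\mid\text{symbols up to time }t-k]\le\omega^2m^{-\gamma}2^{-k}.\tag{A.12}$$

In particular, $H_P\le(T+1)\omega^2m^{-\gamma}$.

Fix a small $\delta$. By (A.7), a chain in $U_P$ either leaves $U_P$ within $L$ steps or ends them in $W_P(\delta)$, except with probability $o(1)$. By Lemma A.3(d), two such chains can be coupled in rounds of $3L$ steps. In each round, with probability at least $1/(8\omega)$, they coalesce or one leaves $U_P$.

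Start one chain from $P$ and the other from $\pi(\cdot|U_P)$. By (A.9) and (A.12), the probability that either is outside $U_P$ at some time up to $s$ is $O(r_n)$. So they coalesce by time $s$ except with probability $O(r_n)$. By stationarity,

$$\varphi(t):=\mathbb P^*_\pi[Y_0\in U_P,Y_t\notin U_P]=\mathbb P^*_\pi[Y_0\notin U_P,Y_t\in U_P].$$

Since $\pi(Z)=O(r_n)$, we obtain

$$\varphi(T)=\pi(U_P)H_P+O(r_n)=\pi(U_Q)H_Q+O(r_n).$$

Moreover, $\varphi(jT)\le j\varphi(T)$. For any fixed $\varepsilon'>0$ and $jT\ge m^{\gamma+\varepsilon'}$, Proposition A.2(a) and (A.9) give $\varphi(jT)\ge m^{-o(1)}$. Hence $\varphi(T)\ge Tm^{-\gamma-o(1)}$, which dominates $r_n$. Thus on $\Omega_n$,

$$\frac{\pi(U_P)}{\pi(U_Q)}=(1+o(1))\frac{H_Q}{H_P},\qquad H_P,H_Q\ge n^{\varepsilon/2}m^{-\gamma}.\tag{A.13}$$

*Step 2: localization.* The *anchor* $v(y)$ is the shortest suffix of $y$ with $\max\{P(v),Q(v)\}\le n^{-1+4\varepsilon}$. Its length lies between $c\ell$ and $L$. As in Lemma A.1(b), we may shrink $\Omega_n$ so that all anchors have $N(v)\ge n^{3\varepsilon}$.

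For arbitrary data, form the tree using only words shorter than $L$. Let $\tilde p(\cdot|y)=\hat P(\cdot|u)$, where $u$ is the longer of the resulting context and $v(y)$ [take the uniform law if $N(u)=0$]. Then $\tilde p(\cdot|y)$ depends only on the numbers of occurrences of words of length at most $L+1$ containing $v(y)$.

On $\Omega_n$, either $\tilde p(\cdot|y)=\hat p(\cdot|y)$, or both are at least $\vartheta/2$ by Lemma A.1(a) and differ by at most $n^{-4\varepsilon/3}$, as in (A.6). The two kernels therefore give the same probability to every path of $T$ steps, up to a uniform factor $1+o(1)$.

Consider paths consisting of $L$ initial symbols and $T$ steps, and ending in $U_Q$. Weight each by its probability under the initial law $P$ and the kernel $\tilde p$. A path *uses* $v$ if $v=v(Y_t)$ for some $0\le t<T$. We claim that on $\Omega_n$,

$$\text{total weight}\le n^{2\varepsilon}m^{-\gamma},\qquad\text{weight of the paths using }v\le n^{-c_1}m^{-\gamma}\ \text{ for each }v,\tag{A.14}$$

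where $c_1>0$ depends only on $\rho$. The first bound follows from Step 1.

For the second, we may work with $\hat p$. Fix $\sigma=t\le T$ and the position of $v$. The critical word at time $t$ divides $v$ into parts before, inside and after it. One part has length $j\ge|v|/3\ge c\ell$. Relative to the bound $\omega^2m^{-\gamma}$ for $\{\sigma=t\}$, prescribing this part gives an extra factor of at most

- $\omega\rho^j$ if it lies before, by (A.11) and (A.12);
- $2^{-j}$ if it lies inside, by (A.12);
- $(1-\vartheta/2)^{j-C\ell^{5/6}}$ if it lies after, by Proposition A.1.

Summing over at most $(T+1)^2$ choices proves (A.14) for small $\varepsilon$.

*Step 3: concentration.* We truncate by a linear program, a device used for graph statistics by Kasiviswanathan et al. (2013). For arbitrary data, let $\bar H_P$ be the largest total mass of a measure $\mu$ on paths which is dominated by the weights and satisfies both bounds in (A.14). On $\Omega_n$, $\bar H_P=(1+o(1))H_P$.

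Suppose two data sets $X,X'$ give the same $\tilde p(\cdot|y)$ whenever $v(y)$ is outside a set $\mathcal B$. Take an optimal $\mu$ for $X$ and delete the paths using $\mathcal B$. What remains is feasible for $X'$, so

$$\bar H_P(X)-\bar H_P(X')\le\mu(\text{paths using }\mathcal B)\le|\mathcal B|\,n^{-c_1}m^{-\gamma}.\tag{A.15}$$

Let $X^{(i)}$ be $X$ with $X_i$ independently resampled. Then (A.15) applies with the set $\mathcal B_i$ of anchors occurring within the positions $[i-L,i+L]$, for either value of $X_i$. We have $|\mathcal B_i|\le CL^2$.

Let $\Gamma=\max_v\#\{i;\ v\in\mathcal B_i\}$. For each $v$, this count is at most $2L+1$ times the number of occurrences of $v$ with at most one mismatch. Apart from $L$ positions across the midpoint, each such occurrence has probability at most $CLn^{-1+4\varepsilon}$. Positions in the same residue class modulo $L$ are independent. Chernoff's bound, a union bound and $\Gamma\le n$ give $\mathbb E[\Gamma]\le n^{5\varepsilon}$.

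A path uses at most $T$ anchors, so $\sum_i\mu(\text{paths using }\mathcal B_i)\le T\Gamma n^{2\varepsilon}m^{-\gamma}$. The Efron–Stein inequality for independent coordinates [Boucheron et al., 2013, Th. 3.1] now gives, for $9\varepsilon<c_1$,

$$\mathrm{Var}(\bar H_P)\le\sum_i\mathbb E\big[(\bar H_P(X)-\bar H_P(X^{(i)}))_+^2\big]\le CL^2n^{8\varepsilon-c_1}m^{-2\gamma}=o(m^{-2\gamma}).$$

The same holds for the mirror image $\bar H_Q$.

*Step 4: symmetry.* Exchanging the two halves of the data and flipping all symbols preserves their law. Flipping interchanges $\bar H_P$ and $\bar H_Q$. The exchange affects only occurrences across the midpoint, hence at most $CL^2$ anchors. By (A.15), $\mathbb E[\bar H_P]-\mathbb E[\bar H_Q]=o(m^{-\gamma})$. With Step 3, $\bar H_P-\bar H_Q=o_P(m^{-\gamma})$. Then (A.13) and (A.9) give $\pi_n\to1/2$ in probability.

By Theorem 3.1(iii) and boundedness, $\mathbb E^*[\hat\theta^*]\to1/2$ and $\mathrm{Var}^*(\hat\theta^*)\to(\rho-1/2)^2$ in probability. Since $\sum_j\lambda_j^2\le C/h$ and $h/\log n\to\infty$, Hoeffding's inequality gives $\max_t|\hat\theta(t)-\mathbb E[\hat\theta(t)]|=o_P(1)$. The expectations $\mathbb E[\hat\theta(t)]$ lie in $[1-\rho,\rho]$ and attain both endpoints. Hence $\max_t|\hat\zeta(t)|\to1$ in probability. □
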